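# Designing Flexible Systems in Polynomial Time: Sharp Limits

Claude

*Autonomous unpublished manuscript*

We determine how well a flexible capacity portfolio can be chosen in polynomial time, assuming NP ≠ RP, in the newsvendor model with an explicit list of demand scenarios. Suppose that a unit of capacity that can process $j$ product types costs $a+bj$, and that shortage penalties are at most $\lambda a$ for a fixed rational $\lambda>1$. For divisible capacity, we find the exact approximation threshold, which equals $e/(e-1)$ once $\lambda\ge e/(e-2)$. For integer capacity, the threshold is $(1+o(1))\sqrt{2\ln\lambda/\ln\ln\lambda}$ as $\lambda\to\infty$. Both lower bounds are matched by randomized algorithms that invest in at most two adjacent levels of flexibility. For general nondecreasing supermodular costs, no polynomial-time algorithm has a better worst-case guarantee than investing nothing.

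Key words: Flexibility, newsvendor networks, hardness of approximation

## 1. Introduction

A firm that sells $n$ product types can choose among $2^n-1$ types of flexible resources. Since Jordan and Graves (1995), much research has sought simple principles for this choice. Bassamboo, Randhawa and Van Mieghem (2010) showed that two adjacent levels of flexibility suffice in symmetric systems with divisible capacity and linear economies of scope. Bassamboo, Chu and Randhawa (2013) treated arbitrary demand and integer capacity by means of submodular correspondences. They proved that, under supermodular costs, some optimal portfolio has no two nested resources that differ by more than one product type.

In this paper, we ask how far such principles can be developed into a method for finding good portfolios. Under linear economies of scope, we identify the best worst-case guarantee of any polynomial-time method, assuming NP ≠ RP. The answer is exact for divisible capacity and asymptotically exact, as the shortage penalty grows, for integer capacity. In both cases, portfolios on two adjacent levels of flexibility match it, even for asymmetric and correlated demand. Thus no efficiently implementable refinement of "similar flexibility" can improve on these thresholds. For general supermodular costs, we show that the condition of Bassamboo et al. (2013) cannot be strengthened, and that it yields no nontrivial guarantee.

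Earlier guarantees for flexibility design mostly concern adding links to given capacities. DeValve, Pekeč and Wei (2023) analyze greedy methods for that problem, and Li, Niu, Wei and Xu (2026) find, to leading order, the fewest links needed to approach full flexibility. Our benchmark is the optimal portfolio for the instance at hand, and we know of no earlier approximation threshold for it. We use ideas from coverage problems, graph coloring and hashing, and credit them where they appear.

Section 2 introduces a relaxation of the performance region, Section 3 states the thresholds, and Section 4 discusses their scope. Proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{i\in S}x_i$. A resource is a nonempty set $r\subseteq[n]$ of product types, and its level is $|r|$. A portfolio $K=(K_r)$ gives the capacity of each resource, and $0$ denotes the empty portfolio.

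## 2. Pooled Regions for Portfolios

The performance region $\mathcal P(K)$ is the set of vectors $x\in\mathbb R^n_+$ that $K$ can serve. By the max-flow min-cut theorem,

$$x\in\mathcal P(K)\iff x(S)\le f_K(S)\equiv\sum_{r:\,r\cap S\ne\emptyset}K_r\quad\text{for all }S\subseteq[n].\tag{1}$$

When $K$ and $x$ are integral, the allocation can be chosen integral. We compare $\mathcal P(K)$ with a region described by only $n+1$ numbers.

**Definition 1.** For $m\ge0$ and $y\in\mathbb R^n_+$, the *pooled region* is
$$\mathcal Q(m,y)=\{x\in\mathbb R^n_+ : x\le y,\ x([n])\le m\}.$$
We write $Y=y([n])$.

**Proposition 1 (Properties of pooled regions).**

1. *Every portfolio $K$ satisfies $\mathcal P(K)\subseteq\mathcal Q(m,y)$, where $m=\sum_rK_r$ and $y_i=\sum_{r\ni i}K_r$.*
2. *For any $m>0$, $y\neq0$ and $u>0$, there is a portfolio $K$ with real capacities, on at most two adjacent levels, such that*
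$$\mathcal Q(m,y)\subseteq\mathcal P(K),\qquad \sum_rK_r\le\frac{m}{1-e^{-u}},\qquad\sum_r|r|K_r\le\frac{uY}{1-e^{-u}}.$$

Part 2 adapts the approximation of budgeted additive functions by coverage functions in Devanur et al. (2013). We add the parameter $u$ and control the levels.

### 2.1. Example 1: A pooled region that is not attained

Let $n=3$, $m=2$ and $y=(1,1,1)$. The pooled region contains $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. One unit each of $\{1\}$ and $\{2,3\}$ has these totals and serves the first two vectors. However, a portfolio with these totals serves a pair of products only if each of its resources contains exactly one of the two. No resource does so for all three pairs.

Whether pooled capacity can be realized without waste is therefore a coloring question. Our lower bounds use instances in which an efficient coloring may exist but is hard to detect.

## 3. Pooled Regions and the Limits of Efficient Design

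Section 3.1 states the model. Sections 3.2 and 3.3 treat divisible and integer capacity under linear economies of scope, and Section 3.4 turns to general supermodular costs.

### 3.1. The model

Demand $D\in\mathbb Z^n_+$ is given as a list of scenarios with rational probabilities. Each unmet unit of product $i$ incurs a penalty $p_i\ge0$. A unit of resource $r$ costs $c(r)=a+b|r|$, where $a>0$ and $b\ge0$. The firm minimizes

$$C(K)=\sum_rc(r)K_r+\mathbb E_D\Big[\min_{x\in\mathcal P(K),\,x\le D}\ \sum_ip_i(D_i-x_i)\Big].\tag{2}$$

This is the newsvendor case in Section 3.3 of Bassamboo et al. (2013). Capacity is *divisible* if $K_r\in\mathbb R_+$ and *integer* if $K_r\in\mathbb Z_+$. In either case, $C^*$ denotes the optimal cost. We fix a rational $\lambda>1$ and consider the instances with $\max_ip_i\le\lambda a$.

A randomized polynomial-time algorithm has *guarantee* $\alpha$ if its output satisfies $\mathbb E\,C(K)\le\alpha C^*$ on every such instance. The problem is *NP-hard within* $\alpha$ if, given an instance and a number $C_0>0$, it is NP-hard to distinguish $C^*\le C_0$ from $C^*\ge\alpha C_0$. Because $C(K)$ can be evaluated in polynomial time, Markov's inequality then rules out every guarantee below $\alpha$, unless NP = RP.

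Both of our algorithms begin by solving the linear program

$$Z^*=\min_{m,y,x}\Big\{am+bY+\mathbb E_D\sum_ip_i(D_i-x_i(D)) : x(D)\in\mathcal Q(m,y),\ x(D)\le D\Big\}.\tag{3}$$

Proposition 1 gives $Z^*\le C^*$.

### 3.2. Analysis for divisible capacity

Let $u=u(\lambda)$ be the smallest $u\ge1$ such that $1-(1+u)e^{-u}\ge1/\lambda$, and define

$$\alpha(\lambda)=\frac1{1-ue^{-u}}.\tag{4}$$

For example, $\alpha(1.5)\approx1.30$ and $\alpha(2)\approx1.46$. For all $\lambda\ge e/(e-2)\approx3.78$, we have $\alpha(\lambda)=e/(e-1)$.

**Proposition 2.** *Suppose that capacity is divisible, and fix $\varepsilon>0$.*

1. *There is an algorithm with guarantee $\alpha(\lambda)+\varepsilon$ that invests in at most two adjacent levels.*
2. *The problem is NP-hard within $\alpha(\lambda)-\varepsilon$, even when all penalties are equal.*

The proof of part 2 shows that two very different situations are hard to tell apart. In the first, a portfolio of disjoint resources of a single level meets all demand and saves nearly a fraction $ue^{-u}$ of $C(0)$. In the second, investing nothing is optimal. Reading the penalty as a selling price, for $\lambda\ge e/(e-2)$ it is therefore NP-hard to find any profitable portfolio, even when one with a profit margin of $1/e-\varepsilon$ exists.

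The reduction adapts the coverage construction of Feige (1998). It uses the symmetric form of that construction due to Feige et al. (2002), which Khot et al. (2008) applied to auctions.

### 3.3. Analysis for integer capacity

With integer capacity, as in the model of Bassamboo et al. (2013), no constant guarantee holds for all $\lambda$. Define

$$\beta(\lambda)=\sqrt{\frac{2\ln\lambda}{\ln\ln\lambda}}.\tag{5}$$

**Proposition 3.** *Suppose that capacity is integer. For every $\varepsilon>0$, the following hold for each sufficiently large fixed $\lambda$.*

1. *There is an algorithm with guarantee $(1+\varepsilon)\beta(\lambda)$ that invests in at most two adjacent levels.*
2. *The problem is NP-hard within $(1-\varepsilon)\beta(\lambda)$, even when all penalties are equal.*

To see where (5) comes from, suppose that each scenario requests $d+1$ products and that the firm owns about $d^2$ units. If each product can use $d$ of these units, there are roughly $e^{d\ln d}$ possibilities for its set of units. With probability at least roughly $e^{-d^2\ln d}$, a random group of $d+1$ products all have the same set, and a sale is lost. This probability equals $1/\lambda$ when $d\approx\beta(\lambda)$.

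A firm that knows a coloring with $O(d)$ colors that separates the products within each scenario can spend about $d$ times less. We show that it is NP-hard to distinguish demand that nearly admits such a coloring from demand that behaves like independent draws.

The allocation step of our algorithm is a form of cuckoo hashing with disjoint tables, for which Yeo (2023) found a failure exponent quadratic in the number of tables. Our reduction follows the coloring reductions of Dinur, Mossel and Regev (2009) and Bansal and Khot (2010). It needs no unproved conjecture, because finite penalties allow a few scenarios to fail. The sharp constant comes from a quantitative bound on the probability of a lost sale (Lemma 1 in the Appendix).

### 3.4. Extending the model

We now let $c$ be any nondecreasing supermodular function on the subsets of $[n]$, and set $a=c(\emptyset)>0$.

**Proposition 4.** *For divisible or integer capacity, the empty portfolio has guarantee $\lambda$. The problem is NP-hard within $\lambda$, even when $c(r)$ is a constant plus nonnegative charges for pairs of products in $r$.*

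Thus the guarantees of Sections 3.2 and 3.3 cannot follow from supermodularity alone. The next result, in which the penalties are unrestricted, is a converse to Proposition 3 of Bassamboo et al. (2013).

**Proposition 5.** *Let $K\ne0$ be an integer portfolio in which any two nested resources differ by at most one product type. Then $K$ is the unique optimal integer portfolio for some nondecreasing supermodular cost, some demand distribution and some penalties.*

Their condition therefore describes exactly the nonempty integer portfolios that can be uniquely optimal under supermodular costs.

## 4. Conclusion

Under linear economies of scope, portfolios with two adjacent levels of flexibility match the approximation threshold for divisible capacity, and match it to leading order in $\lambda$ for integer capacity. The first threshold never exceeds $e/(e-1)$, while the second grows without bound, although very slowly.

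These are worst-case statements, and they do not say that adjacent levels are optimal in every instance. Our hard instances for linear costs have correlated demand and a flexibility premium $b/a$ that shrinks as $n$ grows. We leave open the thresholds for independent demands, and the exact integer threshold for small $\lambda$.

## Appendix. Proofs

For an optimal solution of (3), we write $Z^*=A+B+\Pi$, where $A=am$, $B=bY$ and $\Pi$ is the penalty term. We may assume that $y_i\le m$ for all $i$.

A *game* consists of finite sets $V$ and $W$, a set of labels for each of their elements, and an explicit distribution on constraints $(v,w,\pi)$. Here $v\in V$, $w\in W$, and $\pi$ maps labels of $w$ to labels of $v$. A labeling $\varphi$ satisfies the constraint if $\pi(\varphi(w))=\varphi(v)$. The *value* of the game is the largest probability with which a labeling satisfies a random constraint. A *$k$-star* is obtained by drawing $v$ from its marginal and then drawing constraints $(v,w_s,\pi_s)$, $s\in[k]$, independently given $v$. We use two known results.

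**Fact A.** *For every $\eta>0$ there is an integer $Q$ with the following property. Consider games in which $w$ is uniform on $W$, each $w$ has $Q$ labels, and each pair $(v,w)$ occurs in at most one constraint. It is NP-hard to distinguish between:*

- *(yes) there are labelings $\varphi_1,\dots,\varphi_Q$, each satisfying all constraints, such that $\varphi_1(w),\dots,\varphi_Q(w)$ are distinct for every $w$;*
- *(no) the value is at most $\eta$.*

Indeed, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves a fixed positive fraction of the edges monochromatic (Feige et al., 2002). Let $w$ be a random $t$-tuple of edges, labeled by a proper coloring of each edge. Let $v$ consist of a random endpoint of each edge, labeled by $t$ colors, and let $\pi$ be restriction. In the first case, permuting the colors separately in each coordinate gives the required $Q=6^t$ labelings. In the second, the value decays exponentially in $t$ by Raz (1998).

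**Fact B** (Dinur et al., 2018; Khot, Minzer and Safra, 2023). *For every $\eta>0$ there is an integer $R$ with the following property. For games with labels $[2R]$ on $W$, labels $[R]$ on $V$, and every $\pi$ two-to-one, it is NP-hard to distinguish (yes) value at least $1-\eta$ from (no) value at most $\eta$.*

**Proof of Proposition 1.** Part 1 follows from (1) applied to the singletons and to $[n]$.

For part 2, let $L=uY/m$, and let $\ell\in\{\lfloor L\rfloor,\lceil L\rceil\}$ be random with mean $L$. Draw $\ell$ products independently with probabilities $y_i/Y$. Add arbitrary products until the resulting set $\hat r$ has $\min(\ell,n)$ elements. Put $\bar m=m/(1-e^{-u})$ and $K_r=\bar m\Pr(\hat r=r)$ for $r\neq\emptyset$. The claims on the levels and the two sums are immediate.

With $z=y(S)/Y$, we have
$$\Pr(\hat r\cap S=\emptyset)\le(1-z)^{\lfloor L\rfloor}\big(1-(L-\lfloor L\rfloor)z\big)\le e^{-Lz}=e^{-uy(S)/m}.$$
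Since $1-e^{-ut}\ge(1-e^{-u})\min(1,t)$ for $t\ge0$, it follows that $f_K(S)\ge\min(m,y(S))$. Now apply (1). ■

**Proof of Proposition 2, part 1.** If $m=0$ or $y=0$ in (3), the empty portfolio is optimal. Otherwise, the empty portfolio costs at most $\Pi+\lambda A$. The portfolio $K$ of Proposition 1, with $u=u(\lambda)$, costs at most $\Pi+(A+uB)/(1-e^{-u})$.

Write $\alpha=\alpha(\lambda)$, and give these two bounds the weights
$$\frac{\alpha(1-1/u)}{\lambda}\qquad\text{and}\qquad\frac{\alpha(1-e^{-u})}{u}.$$
The weights sum to one. This is clear if $u=1$, and it follows from $1/\lambda=1-(1+u)e^{-u}$ if $u>1$. The weighted average of the bounds is $\Pi+\alpha(A+B)\le\alpha Z^*$.

It remains to reduce $K$ to polynomial size. Draw $N=\lceil4\lambda^2n/\varepsilon^2\rceil$ independent copies of $\hat r$, and give each nonempty copy capacity $\bar m/N$. The expected resource cost is unchanged.

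Fix $D$ and write $x=x(D)$. Because $x\in\mathcal P(K)$, some randomized rule assigns $\hat r$ to one of its products, or leaves it idle, so that product $i$ is chosen with probability $x_i/\bar m$. Apply this rule independently to the copies. Product $i$ receives capacity with mean $x_i$ and variance at most $\bar mx_i/N$. As $\bar m\le2m$, the additional expected penalty is at most
$$\lambda a\sum_i\sqrt{\bar mx_i/N}\le2\lambda A\sqrt{n/N}\le\varepsilon A.$$
We output the cheaper of the sampled portfolio and the empty one. Replacing the irrational constants by close rationals changes the guarantee by an arbitrarily small amount. ■

**Proof of Proposition 2, part 2.** Let $u=u(\lambda)$ and $\delta>0$. Choose integers $k$ and $M$, and then $\eta>0$, so that
$$(1-1/k)^{kt}\ge e^{-t}-\delta/3\ \text{ for }0\le t\le e^u,\qquad ke^u/M\le\delta/3,\qquad k^2M^2\eta\le\delta/3.$$

*The instance.* Take a game from Fact A. The products are the pairs $(w,\ell)$, where $\ell$ is a label of $w$. To generate a scenario, draw a $k$-star and a uniformly random map $z$ from the labels of $v$ to $[k]$. For each pair $(s,\ell)$ with $z(\pi_s(\ell))=s$, request one unit of $(w_s,\ell)$. There are polynomially many scenarios, and the expected total demand is $Q$.

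All penalties equal one, so $C(0)=Q$. Choose rationals $a$ and $b$ such that
$$\delta\le a-\big(1-(1+u)e^{-u}\big)\le2\delta,\qquad 0\le b|W|-e^{-u}\le\delta.$$
Then $\lambda a\ge1$, as required.

*Yes case.* Buy one unit of $r_j=\{(w,\varphi_j(w)):w\in W\}$ for each $j\in[Q]$. Each request $(s,\ell)$ has $\ell=\varphi_j(w_s)$ for exactly one $j$, and we assign it to $r_j$. Such a request has $s=z(\varphi_j(v))$, so no unit receives two requests. Hence
$$C^*\le Q(a+b|W|)\le Q(1-ue^{-u}+3\delta).$$

*No case.* Let $H(r)$ be the probability that $r$ contains a requested product. Expected sales are at most $\sum_rH(r)K_r$. It therefore suffices to show that $c(r)\ge H(r)$ for every $r$, since this gives $C^*=Q$.

Put $t=|r|/|W|$. If $t>e^u$, then $c(r)\ge1$. Otherwise, let $L(w)=\{\ell:(w,\ell)\in r\}$, so that $\mathbb E|L(w)|=t$. The probability that some $|L(w_s)|$ exceeds $M$ is at most $kt/M\le\delta/3$.

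For $s\ne s'$, let $\mathcal E_{ss'}$ be the event that $L(w_s)$ and $L(w_{s'})$ have size at most $M$ and that their images under $\pi_s$ and $\pi_{s'}$ intersect. Label each $w$ by a random element of $L(w)$. Label each $v$ by drawing a constraint $(v,w',\pi')$ and applying $\pi'$ to a fresh random element of $L(w')$. Use arbitrary labels when a list is empty. This labeling satisfies a random constraint with probability at least $\Pr(\mathcal E_{ss'})/M^2$. Hence $\Pr(\mathcal E_{ss'})\le M^2\eta$.

It follows that the sets $\pi_s(L(w_s))$ are pairwise disjoint with probability at least $1-2\delta/3$. When they are, $r$ misses all requests with probability at least $(1-1/k)^{\sum_s|L(w_s)|}$ over $z$. Jensen's inequality gives $1-H(r)\ge(1-1/k)^{kt}-2\delta/3$. Bounding $1-e^{-t}$ by its tangent at $u$, we obtain
$$H(r)\le1-e^{-t}+\delta\le1-(1+u)e^{-u}+e^{-u}t+\delta\le c(r).$$

The ratio between the two cases is at least $1/(1-ue^{-u}+3\delta)$, which tends to $\alpha(\lambda)$ as $\delta\to0$. ■

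**Proof of Proposition 3, part 1.** Put $\rho_d=e^2d(2/d)^d$, which is at most $1/2$ for $d\ge5$. Let $d\ge5$ be the smallest integer with $\rho_d^{\,d}\le1/\lambda$. Since $\ln(\rho_d^{-d})=(1+o(1))d^2\ln d$, we have $d=(1+o(1))\beta(\lambda)$. We give an algorithm with guarantee $d+5$.

*Rounding.* Let $x_i'(D)=\lfloor x_i(D)+1/d\rfloor$. Because $D$ is integral,
$$x'\le D,\qquad x'\le\tfrac d{d-1}x,\qquad D-x'\le d(D-x).$$
Define $m'=\max_D\sum_ix_i'(D)$, $y_i'=\max_Dx_i'(D)$ and $Y'=\sum_iy_i'\ge m'$. If $m'=0$, invest nothing.

Otherwise, to keep the running time polynomial, we work in lots of size $\sigma=\max(1,\lfloor m'/(dn)\rfloor)$. Let $x''=\lceil x'/\sigma\rceil$, and define $m''$, $y''$ and $Y''$ from $x''$ in the same way. Then
$$\sigma m''\le(1+1/d)m',\qquad\sigma Y''\le(1+1/d)Y',\qquad m''\le4dn,\qquad m''\le Y''\le nm''.$$

*The portfolio.* Create $y_i''$ tokens for each product $i$. Partition all tokens uniformly at random into $m''$ bins whose sizes differ by at most one. Do this $d$ times independently, obtaining $dm''$ bins.

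For each bin, take the products of its tokens and add arbitrary products until there are as many products as tokens. Buy $\sigma$ units of this resource. The portfolio uses at most two adjacent levels, and its resource cost is
$$d\sigma(am''+bY'')\le\frac{d(d+1)}{d-1}(A+B)\le(d+3)(A+B).$$

*Shortages.* Fix $D$ and mark the first $x_i''(D)$ tokens of each product $i$. If the marked tokens can be matched to distinct bins containing them, the portfolio serves $x'(D)$. Otherwise, by Hall's theorem, some $s$ marked tokens occupy fewer than $s$ bins in total. Each token occupies $d$ bins, so $d<s\le m''$.

Consider $s$ given tokens and $s$ given bins, $t_j$ of which belong to partition $j$. Each bin holds at most $2Y''/m''$ tokens. The tokens therefore occupy only these bins with probability at most
$$\prod_{j=1}^d(2t_j/m'')^s\le\big(2s/(dm'')\big)^{ds}.$$
Thus the matching fails with probability at most
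$$\sum_{s=d+1}^{m''}\binom{m''}s\binom{dm''}s\Big(\frac{2s}{dm''}\Big)^{ds}\le\sum_{s>d}\rho_d^{\,s}\le\rho_d^{\,d}\le\frac1\lambda.$$
A failure adds a penalty of at most $\lambda am'\le2\lambda A$. The expected total cost is at most
$$(d+3)(A+B)+d\Pi+2A\le(d+5)Z^*.\qquad■$$

The lower bound needs some preparation. Let $1/\varepsilon\ge3$ and $k\ge2$ be integers, and put
$$q=8k/\varepsilon,\qquad\theta=1/(1-\varepsilon),\qquad\Omega=\mathbb Z_q^2.$$

Define a distribution $\nu$ on $\Omega^k$ as follows. Draw distinct symbols $c_1,c_1',\dots,c_k,c_k'$ uniformly from $\mathbb Z_q$. Independently for each $s$, let entry $s$ be $(c_s,c_s)$ with probability $1/q$, and $(c_s,c_s')$ otherwise. Each entry is uniform on $\Omega$, and different entries share no symbol.

Given one entry, and given whether a second entry is diagonal, the second is uniform among the pairs of its kind that avoid the symbols of the first. This excludes at most a fraction $4/q$ of those pairs. So the conditional law of one entry given another is within $\ell_1$ distance $8/q$ of uniform. By the Cauchy–Schwarz inequality, functions of two different entries have correlation at most $8/q=\varepsilon/k$ in absolute value.

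For a function $g$ on $\Omega^R$, let $T_\gamma g(x)$ be the mean of $g$ when each coordinate of $x$ is independently kept with probability $\gamma$ and otherwise resampled uniformly. This operator multiplies the Fourier coefficient $\hat g(\chi)$ by $\gamma^{|\chi|}$, where $|\chi|$ counts the nonzero coordinates of $\chi$. The influence of coordinate $j$ is
$$\mathrm{Inf}_j(g)=\sum_{\chi:\chi_j\ne0}|\hat g(\chi)|^2.$$
We use hypercontractivity in the following form (O'Donnell, 2014, Chapter 10). For $0<\gamma<1$ there is $\kappa\in(0,1]$, depending only on $\gamma$ and $|\Omega|$, such that $\|T_\gamma g\|_{2+\kappa}\le\|g\|_2$ for all $R$ and $g$.

The next lemma is a discrete analogue of the reverse Hölder inequality of Chen, Dafnis and Paouris (2015). We prove it by the inductive method of De, Mossel and Neeman (2016).

**Lemma 1.** *For $\gamma\in(0,1)$ and $\zeta>0$, there is $\tau>0$, independent of $R$, with the following property. Draw $\xi^1,\dots,\xi^R$ independently from $\nu$, and put $\xi_s=(\xi^1_s,\dots,\xi^R_s)$. If $g:\Omega^R\to[0,1]$ has $\mathrm{Inf}_j(T_\gamma g)\le\tau$ for all $j$, then*
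$$\mathbb E\prod_{s=1}^kT_{\gamma^2}g(\xi_s)\ge(\mathbb Eg)^{k\theta}-\zeta.$$

**Proof.** Let $\Phi(z)=\prod_s(z_s+\omega)^\theta$. Since $\theta\ge1$, we can choose $\omega>0$ so that $\Phi(z)\le\prod_sz_s+\zeta/2$ on $[0,1]^k$. The third derivatives of $\Phi$ are bounded on this cube.

Put $f=T_\gamma g$ and $h=T_\gamma f$. Let $f_j$ and $h_j$ be their averages over the coordinates after $j$, and let $M^j=(h_j(\xi_s))_{s\in[k]}$. Given $\xi^1,\dots,\xi^{j-1}$, the increment $M^j_s-M^{j-1}_s$ is a mean-zero function of $\xi^j_s$. Let $\sigma_s$ be its conditional standard deviation divided by $M_s^{j-1}+\omega$.

Expand $\Phi(M^j)$ about $M^{j-1}$. The linear term has conditional mean zero. By the correlation bound, the quadratic term has conditional mean at least
$$\frac{\Phi(M^{j-1})}2\Big[\theta(\theta-1)\sum_s\sigma_s^2-\theta^2\frac\varepsilon k\sum_{s\ne s'}\sigma_s\sigma_{s'}\Big].$$
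This is nonnegative, because $\theta-1=\theta\varepsilon$ and $\sum_{s\ne s'}\sigma_s\sigma_{s'}\le k\sum_s\sigma_s^2$. Summing over $j$ gives
$$\mathbb E\Phi(M^R)\ge(\mathbb Eg)^{k\theta}-B_0\sum_j\|h_j-h_{j-1}\|_3^3,$$
where $B_0$ depends only on $k$, $\theta$ and $\omega$.

Now $h_j-h_{j-1}=T_\gamma(f_j-f_{j-1})$ is at most one in absolute value, and $\|f_j-f_{j-1}\|_2^2\le\mathrm{Inf}_j(f)\le\tau$. Hypercontractivity and orthogonality give
$$\sum_j\|h_j-h_{j-1}\|_3^3\le\sum_j\|f_j-f_{j-1}\|_2^{2+\kappa}\le\tau^{\kappa/2}\,\mathrm{Var}(f)\le\tau^{\kappa/2}.$$
It suffices to choose $\tau$ with $B_0\tau^{\kappa/2}\le\zeta/2$. ■

**Proof of Proposition 3, part 2.** We prove hardness within $(1-6\varepsilon)\beta(\lambda)$ whenever $1/\varepsilon\ge7$ is an integer, which suffices. Set
$$k=\lfloor(1-\varepsilon)\beta(\lambda)\rfloor,\qquad\delta=\varepsilon\,(8ek/\varepsilon^2)^{-k},\qquad\zeta=\delta^{k\theta}/4.$$
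Choose a rational $\gamma\in(0,1)$ with $\lambda k^2(1-\gamma^2)\le1/2$, and take $\tau$ from Lemma 1. Then choose $\eta>0$ with
$$\lambda k^2\eta\le1/2,\qquad\eta\le\zeta\tau^2(1-\gamma)/8.$$

Take a game from Fact B. Replace each $w$ by $\lceil|W|\Pr(w)/\varepsilon\rceil$ copies, and let each constraint use a uniformly random copy. This preserves the value. Afterwards, each $w$ has probability at most $(1+\varepsilon)/|W|$.

*The instance.* The products are the pairs $(w,x)$ with $x\in\mathbb Z_q^{2R}$, so $n=|W|q^{2R}$. Let $a=1$ and $b=q/(\varepsilon n)$, and let all penalties equal $\lambda$.

For $\xi\in\Omega^R$, define $\xi^\pi\in\mathbb Z_q^{2R}$ by placing the two symbols of coordinate $j$, in order, in the two positions $\pi^{-1}(j)$. The map $\xi\mapsto\xi^\pi$ is a bijection.

To generate a scenario, draw a $k$-star and, independently, $\xi_1,\dots,\xi_k$ as in Lemma 1. Independently keep each entry $\xi^j_s$ with probability $\gamma^2$ and otherwise resample it uniformly, obtaining $\tilde\xi_s$. For each $s$, request one unit of $(w_s,\tilde\xi_s^{\pi_s})$. There are polynomially many scenarios. Each request has the same distribution $\mu$, and $\mu(i)\le(1+\varepsilon)/n$ for every product $i$.

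*Yes case.* Let $\varphi$ satisfy a random constraint with probability at least $1-\eta$. Buy one unit of $\{(w,x):x_{\varphi(w)}=c\}$ for each $c\in\mathbb Z_q$. These resources partition the products and cost $q+q/\varepsilon$ in total.

With probability at least $1-k\eta-k(1-\gamma^2)$, all $k$ constraints are satisfied and all entries $\xi_s^{\varphi(v)}$ are kept. The requests then belong to distinct resources, because these entries share no symbol. The expected penalty is thus at most one, and
$$C^*\le(1+2\varepsilon)\,q/\varepsilon.\tag{6}$$

*No case.* We first show that every set $S$ of products satisfies
$$\Pr(\text{all $k$ requests lie in }S)\ge\mu(S)^{k\theta}-2\zeta.\tag{7}$$
Let $F_w(x)$ indicate that $(w,x)\in S$. Put $F_{w,\pi}(\xi)=F_w(\xi^\pi)$, and let $g_v$ be the mean of $F_{w,\pi}$ over a random constraint given $v$. The left side of (7) equals $\mathbb E_v\mathbb E\prod_sT_{\gamma^2}g_v(\xi_s)$, and $\mathbb E_v\mathbb Eg_v=\mu(S)$.

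Call $v$ *exceptional* if $\mathrm{Inf}_j(T_\gamma g_v)>\tau$ for some $j$. By Lemma 1 and Jensen's inequality, (7) follows once we show that $v$ is exceptional with probability at most $\zeta$.

Label each exceptional $v$ by such a $j$. Influences are convex in the function and are at most one here. Hence, given $v$, we have $\mathrm{Inf}_j(T_\gamma F_{w,\pi})\ge\tau/2$ with probability at least $\tau/2$. Using the Fourier expansion on $\mathbb Z_q^{2R}$, define
$$I_\ell(w)=\sum_{\chi:\chi_\ell\ne0}\gamma^{|\chi|}\,|\hat F_w(\chi)|^2,\qquad\ell\in[2R].$$
A character with $t$ nonzero positions is nonzero on at least $t/2$ of the pairs defined by $\pi$. Therefore
$$\mathrm{Inf}_j(T_\gamma F_{w,\pi})\le\sum_{\ell\in\pi^{-1}(j)}I_\ell(w).$$
Moreover, $\sum_\ell I_\ell(w)\le\max_tt\gamma^t\le1/(1-\gamma)$. So at most $4/(\tau(1-\gamma))$ labels have $I_\ell(w)\ge\tau/4$. Label $w$ by a random one of these, if there is one. A random constraint is then satisfied with probability at least
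$$\Pr(v\text{ is exceptional})\cdot\tau^2(1-\gamma)/8.$$
This is at most $\eta$, which proves (7).

Now consider an integer portfolio with resource cost below $(1-2\varepsilon)kq/\varepsilon$. It has at most $8k^2/\varepsilon^2$ units, and $\sum_r|r|K_r\le(1-2\varepsilon)kn$. Let $\Gamma(i)$ be the set of units that can process product $i$. Then
$$\mathbb E_\mu|\Gamma(i)|\le(1+\varepsilon)(1-2\varepsilon)k\le(1-\varepsilon)k,$$
so $|\Gamma(i)|<k$ with probability at least $\varepsilon$.

There are at most $(8ek/\varepsilon^2)^k$ sets of fewer than $k$ units. For one such set $U$, the products $S=\{i:\Gamma(i)=U\}$ therefore have $\mu(S)\ge\delta$. Whenever all $k$ requests lie in $S$, one is lost. By (7), the expected penalty is at least $\lambda\delta^{k\theta}/2$. As $\lambda\to\infty$,
$$\ln(\delta^{-k\theta})=(1+o(1))\,\theta k^2\ln k=(1-\varepsilon+o(1))\ln\lambda.$$
The expected penalty is thus at least $\lambda^{\varepsilon-o(1)}$, which exceeds $kq/\varepsilon$ for large $\lambda$.

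Hence $C^*\ge(1-2\varepsilon)kq/\varepsilon$. The ratio of this bound to (6) is at least $(1-4\varepsilon)k$, which is at least $(1-6\varepsilon)\beta(\lambda)$ for large $\lambda$. ■

**Proof of Proposition 4.** For every $x\in\mathcal P(K)$, the resource cost of $K$ is at least $a\,x([n])\ge\sum_ip_ix_i/\lambda$. Hence $C(K)\ge C(0)/\lambda$.

For hardness, use Fact A with $\eta=1/\lambda$, and take the products $(w,\ell)$. Say that distinct products $(w,\ell)$ and $(w',\ell')$ *conflict* if $w=w'$, or if there are constraints $(v,w,\pi)$ and $(v,w',\pi')$ with $\pi(\ell)\ne\pi'(\ell')$. Let $c(r)$ be one plus $\lambda$ times the number of conflicting pairs in $r$, and let all penalties equal $\lambda$. A scenario picks $w$ uniformly and requests one unit of each of its $Q$ products.

In the yes case, the resources $\{(w,\varphi_j(w)):w\in W\}$ have no conflicts and together meet all demand. Thus $C^*\le Q$.

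In the no case, define $H(r)$ as in the proof of Proposition 2. A resource without conflicts defines a labeling that satisfies all constraints at every $w$ it touches, so $H(r)\le1/\lambda$. A resource with a conflict costs more than $\lambda$. Thus $c(r)\ge\lambda H(r)$ for all $r$, and $C^*=C(0)=\lambda Q$. ■

**Proof of Proposition 5.** Let $\mathcal A$ be the set of resources in $K$, and define
$$h(r)=\begin{cases}0,&\text{if }r\in\mathcal A,\\3^{|r|},&\text{if }r\notin\mathcal A\text{ and $r$ contains a member of }\mathcal A,\\3^{n-|r|},&\text{if $r$ contains no member of }\mathcal A.\end{cases}$$
For distinct $i,j\notin r$, put $s=h(r)+h(r\cup\{i,j\})$. By hypothesis these two sets are not both in $\mathcal A$, so $s>0$. If $r\cup\{i\}$ falls under the second case, so does $r\cup\{i,j\}$, again by hypothesis. If it falls under the third case, so does $r$.

In all cases $h(r\cup\{i\})\le s/3$, and likewise $h(r\cup\{j\})\le s/3$. Every second difference of $h$ is therefore a positive integer. It follows that
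$$c(r)=h(r)+3^n|r|+1-2^{-|r|}$$
is supermodular and nondecreasing, with $c(\emptyset)>0$. The resource cost of any portfolio $K'$ equals
$$\sum_rh(r)K'_r+3^n\sum_if_{K'}(\{i\})+2^{-n}\sum_{S\subseteq[n]}f_{K'}(S).\tag{8}$$

Let demand be uniform on the integer points of $\mathcal P(K)$. Choose the penalties so large that every optimal integer portfolio $K'$ meets all demand. Then $f_{K'}\ge f_K$. By (8), $K'$ costs more than $K$ unless $f_{K'}=f_K$. Finally,
$$f_K([n])-f_K([n]\setminus S)=\sum_{r\subseteq S}K_r,$$
so $f_K$ determines $K$ by Möbius inversion. ■
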